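# Sparse directions for a derivative-free penalty method in bilevel optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the projected line search DSN$_{con}$ for bilevel problems whose upper level has $n$ variables, bound constraints and $m$ smooth black-box inequalities. Its convergence theory asks for directions that are dense in the sphere, and in practice they are taken from a Sobol sequence. We ask which directions make the method fastest.

Fix $m\ge1$ and consider strongly convex problems with a small target optimality gap $\tau$. Without bounds, Gaussian directions need $O(n\tau^{-m/2})$ oracle calls. With bounds, both Sobol and Gaussian directions need $\Omega(2^n\tau^{-m/2})$ calls, even if a coordinate search is added. We construct random directions with at most $m+1$ nonzero entries that need $O(n^{m+1}\log n\;\tau^{-m/2})$ calls. No deterministic sequence improves on this order, and no random sequence improves on it by more than the logarithm. The same directions give a complexity bound for nonconvex problems.

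**Keywords.** Bilevel programming, direct search, exact penalty, box constraints, worst-case complexity.

# Chapter 1. Introduction

We consider the bilevel problem

$$\min_{x\in\mathcal X,\ h(x)\le0}F(x):=f(x,y(x)),\qquad y(x)=\arg\min_{z\in\mathcal G}g(x,z),\tag{1.1}$$

where $\mathcal X=[l,u]\subseteq\mathbb R^n$, $h=(h_1,\dots,h_m)$, and $y(x)$ is available only through an inexact oracle. Bojovic [1], following Fasano et al. [2], handles the bounds by projection and the inequalities by an exact penalty. The resulting algorithm, DSN$_{con}$, performs line searches along a predefined dense sequence of directions. Sobol directions are chosen in [1] because they fill the sphere evenly, and for this reason they are expected to scale well with the dimension.

*Which sequence of directions is best, and how fast is the method with it?* For strongly convex problems we obtain the following worst-case counts of oracle calls.

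| Bounds | Directions | Calls to reach gap $\tau$ | Result |
|---|---|---|---|
| none | Gaussian | $O(n\,\tau^{-m/2})$ | Prop. 3.2.1 |
| box | sparse, random | $O(n^{m+1}\log n\;\tau^{-m/2})$ | Cor. 4.2.1 |
| box | any deterministic sequence | $\Omega(n^{m+1}\log n\;\tau^{-m/2})$ | Prop. 5.2.1 |
| box | any random sequence | $\Omega(n^{m+1}\tau^{-m/2})$ | Prop. 5.2.1 |
| box | Sobol, Halton, Gaussian | $\Omega(2^n\tau^{-m/2})$ | Prop. 5.3.1 |

Thus the bounds, usually regarded as the easy constraints, govern the dependence on $n$. In their presence, filling the sphere evenly is exponentially wasteful.

To our knowledge, no complexity bound was available for this penalty approach. The guarantees in [1, 2], and in the recent bilevel framework [4], are asymptotic. The complexity bounds of [3, 6] concern smooth unconstrained problems, while [5, 7, 8] treat explicitly given polyhedra. Steps that change $m+1$ coordinates are familiar for $m$ known linear constraints [9, 10], where they are computed from the constraint matrix. Here they must be guessed. Methods that build separate models of $F$ and $h$, such as [11], use more information, fall outside our lower bounds, and can be faster.

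# Chapter 2. Background and Preliminaries

Throughout, $m\ge1$ and $n\ge m+1$. We fix the penalty parameter and absorb it into $h$. The function to be minimized over $\mathcal X$ is then

$$Z(x)=F(x)+\sum_{i=1}^m h_i(x)^+,\qquad t^+=\max\{0,t\}.$$

For its relation to (1.1) under a constraint qualification, see [1, Section 4.2].

**Assumption 1.** *The gradients of $F,h_1,\dots,h_m$ are Lipschitz on $\mathcal X$, with constants summing to at most $L$. Moreover $Z_*:=\inf_{\mathcal X}Z>-\infty$.*

We write $[\cdot]$ for the projection onto $\mathcal X$ and $\tilde Z$ for computed values of $Z$. At iteration $k$, a pair $(\alpha,p)$ *passes the test* if

$$\tilde Z([x_k+\alpha p])\le\tilde Z(x_k)-\gamma\alpha^2 .$$

We state the algorithm with no stepsize lower bound, and with the updates as in [2].

---

**Algorithm DSN$_{con}$**

**Data.** $x_0\in\mathcal X$, $\theta,\delta\in(0,1)$, $\gamma,\tilde\alpha_0>0$, and directions $d_k$ with $\|d_k\|\le1$. Set $k=0$.

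**Step 1.** Set $\alpha=\tilde\alpha_k$. Test $(\alpha,d_k)$ and, if it fails, $(\alpha,-d_k)$.

**Step 2.** If both fail, set $x_{k+1}=x_k$, $\tilde\alpha_{k+1}=\theta\tilde\alpha_k$, and go to Step 4.

**Step 3.** Let $p$ be the direction that passed. While $(\alpha/\delta,p)$ passes, replace $\alpha$ by $\alpha/\delta$. Set $x_{k+1}=[x_k+\alpha p]$ and $\tilde\alpha_{k+1}=\alpha$.

**Step 4.** Increase $k$ and go to Step 1.

---

Allowing $\|d_k\|<1$ is equivalent to using unit directions after adding one dummy variable.

**Assumption 2.** *Every value used at iteration $k$, including $\tilde Z(x_k)$, has error at most $\epsilon\theta^{2k}$.*

This is the lower-level accuracy schedule of [1, Assumption 7], multiplied by the Lipschitz constant of $f$ in $y$. The errors may be adversarial, but they may not depend on future directions. All iterates lie in

$$\mathcal L=\{x\in\mathcal X:\ Z(x)\le Z(x_0)+2\epsilon/(1-\theta^2)\}.$$

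**Assumption 3.** *There is $G>0$ such that $\|\nabla F\|+\sum_i\|\nabla h_i\|\le G$ on $\mathcal L$.*

For $x\in\mathcal L$ define the convex model

$$\ell_x(s)=\nabla F(x)^Ts+\sum_i\Big((h_i(x)+\nabla h_i(x)^Ts)^+-h_i(x)^+\Big),$$

and put $G_j=|\partial_jF(x)|+\sum_i|\partial_jh_i(x)|$. Then

$$|Z(x+s)-Z(x)-\ell_x(s)|\le\tfrac L2\|s\|^2\qquad(x+s\in\mathcal X),\tag{2.1}$$

$$|\ell_x(s)-\ell_x(s')|\le\sum_jG_j|s_j-s'_j|,\qquad \sum_jG_j^2\le G^2.\tag{2.2}$$

We measure stationarity by the number $\chi(x)\ge0$ given by

$$\chi(x)^2=\max\{-\ell_x(s)-\|s\|^2:\ x+s\in\mathcal X\}.\tag{2.3}$$

The function $\chi$ is continuous and at most $G/2$. It vanishes exactly when $Z'(x;d)\ge0$ for all feasible directions $d$, and such points are Clarke–Jahn stationary.

Positive constants $c_m,C_m$ depend only on $m$. Constants $c,C$ may also depend on $\theta,\delta,\gamma,\tilde\alpha_0,\epsilon,L,G$, on an upper bound for $Z(x_0)-Z_*$, and on the strong convexity modulus when there is one. None of them depends on $n$ or on the box.

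# Chapter 3. The line search and the case without bounds

## 3.1 Convergence Analysis

We first reduce the analysis of the algorithm to a property of a single direction.

**Definition 3.1.1.** The *quality* $q(x,d)$ is the largest $q\ge0$ such that

$$\ell_x([x+\alpha d]-x)\le-q\alpha\quad\text{for all }\alpha\in[0,q].$$

For $\Gamma\ge1$, a random vector $d$ in the unit ball is *$\Gamma$-efficient* if

$$\mathbb E\,q(x,d)^2\ge\frac{\chi(x)^{m+2}}{\Gamma G^m}\quad\text{for all }x\in\mathcal L.$$

We use a potential like that of [5], with an extra term for the oracle error:

$$\Phi_k=Z(x_k)-Z_*+\frac\gamma2\tilde\alpha_k^2+\frac{2\epsilon\theta^{2k}}{1-\theta^2}.$$

**Proposition 3.1.1.** *We have $\Phi_k-\Phi_{k+1}\ge c\big(\tilde\alpha_k^2+q(x_k,d_k)^2\big)$. The first $N\ge1$ iterations use at most $CN$ oracle calls.*

*Proof.* Step 3 terminates because $Z$ is bounded below. After Step 3,

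$$Z(x_{k+1})\le Z(x_k)-\gamma\tilde\alpha_{k+1}^2+2\epsilon\theta^{2k}.$$

After Step 2, the point is unchanged and $\tilde\alpha_{k+1}=\theta\tilde\alpha_k$. In both cases,

$$\Phi_k-\Phi_{k+1}\ge\tfrac14\gamma(1-\theta^2)(\tilde\alpha_k^2+\tilde\alpha_{k+1}^2).\tag{3.1}$$

In every iteration some pair $(\alpha,d_k)$ fails, with either $\alpha=\tilde\alpha_k$ or $\alpha=\tilde\alpha_{k+1}/\delta$. This stepsize satisfies

$$\theta^k\tilde\alpha_0\le\alpha\le\tilde\alpha_{k+1}/\min\{\theta,\delta\}.$$

Let $q=q(x_k,d_k)$. Either $q<\alpha$, or (2.1) and Assumption 2 give

$$-\gamma\alpha^2<-q\alpha+\big(L/2+2\epsilon/\tilde\alpha_0^2\big)\alpha^2 .$$

Hence $q\le C\tilde\alpha_{k+1}$, and (3.1) proves the first claim.

An iteration with $E_k$ accepted expansions uses at most $4+E_k$ calls and has $\tilde\alpha_{k+1}\ge\theta\delta^{-E_k}\tilde\alpha_k$. Since $\tilde\alpha_N^2\le2\Phi_0/\gamma$, we get $\sum_{k<N}E_k\le CN$. □

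**Proposition 3.1.2.** *Let the $d_k$ be independent and $\Gamma$-efficient.*

*(i) We have $\sum_k\mathbb E\,\chi(x_k)^{m+2}\le C\Gamma$. Almost surely, every accumulation point is stationary.*

*(ii) If $Z$ is $\mu$-strongly convex on $\mathcal X$, then $\mathbb E\,Z(x_k)-Z_*\le C(\Gamma/k)^{2/m}$ for $k\ge1$.*

*Proof.* Conditionally on the past, Proposition 3.1.1 gives

$$\mathbb E[\Phi_k-\Phi_{k+1}\mid\text{past}]\ge\frac c\Gamma\big(\tilde\alpha_k^2+\chi(x_k)^{m+2}\big).\tag{3.2}$$

Summing proves the bound in (i). It follows that $\chi(x_k)\to0$ almost surely, and continuity of $\chi$ completes (i).

For (ii), let $x^*$ be the minimizer and $\Delta=Z(x)-Z_*\ge\frac\mu2\|x-x^*\|^2$. Taking $s=t(x^*-x)$ in (2.3) and using (2.1),

$$\chi(x)^2\ge t\Delta\big(1-(L+2)t/\mu\big),\qquad t\in[0,1].$$

Thus $\Delta\le C\chi(x)^2$. Since $\theta^k\tilde\alpha_0\le\tilde\alpha_k\le C$, we obtain

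$$\Phi_k^{1+m/2}\le C\big(\tilde\alpha_k^2+\chi(x_k)^{m+2}\big).$$

By (3.2) and Jensen's inequality, $\phi_k=\mathbb E\Phi_k$ satisfies $\phi_{k+1}\le\phi_k-c\phi_k^{1+m/2}/\Gamma$. Convexity of $t\mapsto t^{-m/2}$ gives $\phi_{k+1}^{-m/2}\ge\phi_k^{-m/2}+cm/(2\Gamma)$, and (ii) follows. □

## 3.2 Gaussian directions

Near the kinks of $Z$, useful directions form a thin tube. We estimate the probability of hitting it.

**Lemma 3.2.1.** *Let $1\le p\le m+1$, and let $\xi\in\mathbb R^p$ have density at least $f_0$ on $[-4,4]^p$. Let $\nu$ be independent of $\xi$ and uniform on $(0,1]$. For $\|\zeta\|_\infty\le3/2$ and $0<\kappa\le1/2$, put*

$$T(\zeta,\kappa)=\{\beta\zeta:\tfrac12\le\beta\le1\}+[-\kappa,\kappa]^p.$$

*Then $\mathbb P(\nu\xi\in T(\zeta,\kappa))\ge2^{-m-1}f_0\kappa^m$.*

*Proof.* Let $a=\|\zeta\|_\infty+\kappa\le2$, so that $T\subseteq[-a,a]^p$. Slicing orthogonally to a coordinate where $|\zeta_i|$ is largest gives $\operatorname{vol}T\ge\kappa^{p-1}a/2$.

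For $\nu\in[a/4,a/2]$, the set $T/\nu$ lies in $[-4,4]^p$ and has volume at least $(\kappa/a)^{p-1}\ge(\kappa/a)^m$. The probability is therefore at least $f_0(a/4)(\kappa/a)^m\ge2^{-m-1}f_0\kappa^m$. □

When checking efficiency we fix $x\in\mathcal L$ with $\chi=\chi(x)>0$, and set

$$\kappa=\frac{\chi}{8(m+1)^{3/2}G}.\tag{3.3}$$

**Proposition 3.2.1.** *Let $\mathcal X=\mathbb R^n$. Put $\hat d=\nu\xi/\sqrt n$, where $\xi$ is standard Gaussian and $\nu$ is independent and uniform on $(0,1]$. Then $d=\hat d/\max\{1,\|\hat d\|\}$ is $C_mn$-efficient. Hence Proposition 3.1.2 holds with $\Gamma=C_mn$.*

*Proof.* Let $\Pi$ be the orthogonal projector onto an $(m+1)$-dimensional space containing $\nabla F(x)$ and all $\nabla h_i(x)$. Then $\ell_x=\ell_x\circ\Pi$. The maximizer $s$ in (2.3) lies in this space and has $\ell_x(s)\le-\chi^2$. By strong concavity, $\|s\|\le\chi$.

Using orthonormal coordinates on this space, consider the event

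$$\nu\Pi\xi\in T(s/\chi,\kappa),\qquad\|\xi-\Pi\xi\|^2\le2n.$$

By Lemma 3.2.1, Markov's inequality and independence, it has probability at least $c_m\kappa^m$. On this event $\|\hat d\|\le2$. Moreover, for $0\le\alpha\le\chi$, convexity and (2.2) give

$$\ell_x(\alpha\hat d)\le\frac\alpha{\sqrt n}\Big(-\frac\chi2+G\kappa\sqrt{m+1}\Big)\le-\frac{\alpha\chi}{4\sqrt n}.$$

Thus $q(x,d)\ge\chi/(8\sqrt n)$ with probability at least $c_m\kappa^m$. □

# Chapter 4. The box constrained case

With a box, descent may require most coordinates to stay at their bounds, so we look for steps supported on at most $m+1$ coordinates. A single such step may capture only a fraction of order $1/n$ of the available decrease. We show that when this happens there are correspondingly many of them.

## 4.1 Preliminary Results

Fix $x\in\mathcal L$ with $\chi>0$. We make the model separable by adding $m$ slack coordinates. To each $i\in\{1,\dots,n+m\}$ we attach an interval $I_i\ni0$, a convex function $\psi_i$ with $\psi_i(0)=0$, and a vector $a_i\in\mathbb R^m$:

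- for $i\le n$, let $I_i=[l_i-x_i,u_i-x_i]$, $\ \psi_i(z)=\partial_iF(x)z$ and $a_i=\partial_ih(x)$;
- for $i=n+j$, let $I_i=\mathbb R$, $\ \psi_i(z)=(h_j(x)+Gz)^+-h_j(x)^+$ and $a_i=-Ge_j$, and set $G_i=0$.

If $z\in\mathbb R^{n+m}$ and $s$ consists of its first $n$ entries, then

$$\sum_ia_iz_i=0\quad\Longrightarrow\quad\ell_x(s)=\sum_i\psi_i(z_i).\tag{4.1}$$

For a multiplier $\lambda\in\mathbb R^m$, define the gain of coordinate $i$ by

$$w_i(\lambda)=\max_{z\in I_i}\big\{-\psi_i(z)-\lambda^Ta_iz-\tfrac12z^2\big\}.$$

Let $z_i(\lambda)$ be the maximizer, and put $b_i=z_ia_i$ and $W=\sum_iw_i$. All these quantities are continuous in $\lambda$. If $z_i=0$ then $w_i=0$. Furthermore,

$$w_i(\lambda)\ge\tfrac12z_i(\lambda)^2,\qquad W(\lambda)\ge\chi^2.\tag{4.2}$$

The first inequality follows from strong concavity. For the second, extend the maximizer $s$ of (2.3) by the slack entries $\nabla h_j(x)^Ts/G$. The extended vector satisfies the hypothesis of (4.1) and has squared norm at most $2\|s\|^2$. Inserting its entries into the maxima gives $W\ge\chi^2$.

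The main idea is to choose $\lambda$ so that the origin is a centerpoint of the vectors $b_i$ weighted by their gains. The proof uses the continuous selection argument of Browder [12].

**Proposition 4.1.1.** *There is $\lambda\in\mathbb R^m$ such that, for every $\varphi\in\mathbb R^m$,*

$$W_\varphi(\lambda):=\sum_{i:\ \varphi^Tb_i(\lambda)\ge0}w_i(\lambda)\ \ge\ \frac{W(\lambda)}{m+1}.$$

*Proof.* Let $U(\lambda)=\{\varphi:W_\varphi(\lambda)<W(\lambda)/(m+1)\}$, and suppose this set is never empty. We record three facts.

First, $0\notin\operatorname{conv}U(\lambda)$. Otherwise, by Carathéodory's theorem, $0$ is a convex combination of some $\varphi_0,\dots,\varphi_m\in U(\lambda)$. Each $b_i$ then has $\varphi_j^Tb_i\ge0$ for some $j$, so $W\le\sum_jW_{\varphi_j}<W$.

Second, $\{\lambda:\varphi\in U(\lambda)\}$ is open for each fixed $\varphi$. Indeed, an index can enter or leave the sum $W_\varphi$ only where $z_i=0$. There $w_i=0$, so $W_\varphi$ is continuous.

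Third, $\lambda\in U(\lambda)$ whenever $\|\lambda\|=R$, for $R$ large enough. Indeed, $\lambda^Tb_i\ge0$ implies $w_i(\lambda)\le w_i(0)$, so $W_\lambda(\lambda)\le W(0)$. On the other hand, $w_{n+j}(\lambda)\ge G|\lambda_j|-G-\frac12$, so $W(\lambda)\to\infty$ as $\|\lambda\|\to\infty$.

By the second fact and a partition of unity, there is a continuous map $\Psi$ on the closed ball of radius $R$ with $\Psi(\lambda)\in\operatorname{conv}U(\lambda)$. By the first fact it never vanishes. Brouwer's theorem gives a point with $\lambda=-R\Psi(\lambda)/\|\Psi(\lambda)\|$. By the third fact, $\operatorname{conv}U(\lambda)$ contains both $\lambda$ and a negative multiple of it. This contradicts the first fact. □

Fix this $\lambda$, and put $\omega_i=w_i/W$. We retain the indices in

$$K=\Big\{i:\ \omega_i\ge\frac1{4(m+1)}\Big(\frac1{n+m}+\frac{G_i^2}{G^2}\Big)\Big\}.\tag{4.3}$$

Call $S\subseteq K$ *balanced* if $|S|\le m+1$ and $0\in\operatorname{conv}\{b_i:i\in S\}$. The next statement is a weighted form of the first selection lemma [13]. We include a standard sampling proof.

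**Lemma 4.1.1.** $\displaystyle\sum_{S\text{ balanced}}\ \prod_{i\in S}\omega_i\ge c_m$.

*Proof.* The indices outside $K$ have total weight at most $1/(2m+2)$. Draw $N$ independent indices from $\omega$ conditioned on $K$. By Proposition 4.1.1, each sampled vector $b_i$ lies in a given closed half-space through the origin with probability at least $1/(2m+2)$.

Suppose the convex hull of the sample misses the origin. Its point $\varphi$ of least norm is also the point of least norm in the hull of some $m+1$ samples, and all samples satisfy $\varphi^Tb_i>0$. A union bound over these $m+1$ positions shows that this has probability at most

$$\binom N{m+1}\Big(1-\frac1{2m+2}\Big)^{N-m-1}.$$

Choose $N=N(m)$ to make this at most $1/2$. By Carathéodory's theorem, the sample then contains a balanced set with probability at least $1/2$. It contains a given balanced set $S$ with probability at most $(2N)^{m+1}\prod_{i\in S}\omega_i$. Summing over $S$ proves the claim. □

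Each balanced set provides a feasible descent step.

**Lemma 4.1.2.** *Let $S$ be balanced, and let $j$ minimize $\omega_i$ over $S$. Put $D=\omega_j\chi^2$ and $\sigma_i=\sqrt{\omega_j/\omega_i}\le1$ for $i\in S$. There is $\zeta\in[-\sqrt2,\sqrt2]^S$ such that the vector $s\in\mathbb R^n$ with entries*

$$s_i=\sqrt D\,\sigma_i\zeta_i\quad(i\in S,\ i\le n),\qquad s_i=0\quad\text{otherwise},$$

*satisfies $x+s\in\mathcal X$ and $\ell_x(s)\le-D$.*

*Proof.* Choose $t_i\ge0$ with $\sum_St_ib_i=0$, scaled so that $\sum_St_iw_i=D$. By (4.2) we have $w_i\ge\omega_i\chi^2$. Therefore

$$t_i\le D/w_i\le1,\qquad|t_iz_i|\le\sqrt2\,D/\sqrt{w_i}\le\sqrt{2D}\,\sigma_i.$$

Define $\zeta_i=t_iz_i/(\sqrt D\sigma_i)$. Feasibility holds because $t_iz_i\in I_i$. By (4.1) and convexity,

$$\ell_x(s)=\sum_S\big(\psi_i(t_iz_i)+t_i\lambda^Tb_i\big)\le\sum_St_i\big(\psi_i(z_i)+\lambda^Tb_i\big)\le-\sum_St_iw_i=-D.\qquad□$$

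## 4.2 Sparse directions

The following procedure uses only $n$ and $m$.

---

**Sparse Direction**

**Step 1.** Draw a size uniformly from $\{1,\dots,m+1\}$. Draw uniformly a set $S\subseteq\{1,\dots,n+m\}$ of that size, and then a leader $j\in S$.

**Step 2.** Independently, draw $\rho$ uniformly from $\{2^{-i}:0\le i\le\lceil\log_2(n+m)\rceil\}$, $\nu$ uniformly from $(0,1]$, and standard Cauchy variables $X_i$ for $i\in S$.

**Step 3.** Set $\hat d_j=\nu X_j$ and $\hat d_i=\nu\rho X_i$ for $i\in S\setminus\{j\}$. Set all other entries to zero.

**Step 4.** Delete the last $m$ entries of $\hat d$, and return $d=\hat d/\max\{1,\|\hat d\|\}$.

---

The leader makes a move, and the other coordinates compensate its effect on the constraints. The factor $\rho$ guesses the square root of the leader's share of the total gain, which is where the logarithm comes from. The factor $\nu$ produces short directions, which are useful close to a kink or a bound.

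### 4.2.1 Convergence Analysis

**Proposition 4.2.1.** *For every box, Sparse Direction is $C_mn^{m+1}\log n$-efficient.*

*Proof.* Fix a balanced set $S$, with $j,D,\sigma_i,\zeta,s$ as in Lemma 4.1.2. By (4.3), $2\sqrt{\omega_j}\ge1/(n+m)$, so some admissible $\rho$ lies in $[\sqrt{\omega_j},2\sqrt{\omega_j}]$. The procedure draws this triple $(S,j,\rho)$ with probability at least $c_m/(n^{m+1}\log n)$.

Condition on this triple and write $\hat d_i=\nu\sigma_i\xi_i$ in Step 3. The $\xi_i$ are independent Cauchy variables. The scale of $\xi_j$ is $1$, and for $i\ne j$ the scale lies in $[\sqrt{\omega_i},2\sqrt{\omega_i}]$. Since $\sqrt{\omega_i}\ge\omega_i$, their joint density on $[-4,4]^S$ is at least $c_m\prod_{i\in S\setminus\{j\}}\omega_i$. Lemma 3.2.1 gives

$$\mathbb P\big(\nu\xi\in T(\zeta,\kappa)\mid S,j,\rho\big)\ge c_m\kappa^m\prod_{i\in S\setminus\{j\}}\omega_i.\tag{4.4}$$

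Suppose this event occurs, so that $\|\nu\xi-\beta\zeta\|_\infty\le\kappa$ for some $\beta\in[\frac12,1]$. Let $0\le\alpha\le\sqrt D$. The step $(\alpha\beta/\sqrt D)s$ is feasible, and by convexity its model value is at most $-\alpha\sqrt D/2$.

Projection onto a box is nonexpansive in each coordinate. Hence $[x+\alpha\hat d]-x$ differs from this step by at most $\alpha\sigma_i\kappa$ in each coordinate $i\in S$, and agrees with it elsewhere. By (4.3) and (3.3),

$$\kappa\sum_{i\in S}G_i\sigma_i\le2(m+1)^{3/2}G\kappa\sqrt{\omega_j}=\tfrac14\sqrt D.$$

It follows from (2.2) that $\ell_x([x+\alpha\hat d]-x)\le-\alpha\sqrt D/4$. Since $\|\hat d\|\le2\sqrt{m+1}$ on this event,

$$q(x,d)^2\ge\frac{D}{64(m+1)}=\frac{\omega_j\chi^2}{64(m+1)}.\tag{4.5}$$

Distinct sets $S$ give disjoint events. Combining (4.4), (4.5) and Lemma 4.1.1,

$$\mathbb E\,q(x,d)^2\ge\frac{c_m\kappa^m\chi^2}{n^{m+1}\log n}\sum_{S\text{ balanced}}\prod_{i\in S}\omega_i\ge\frac{c_m'\,\chi^{m+2}}{G^m\,n^{m+1}\log n}.\qquad□$$

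Propositions 3.1.1 and 3.1.2 now give the main upper bound.

**Corollary 4.2.1.** *Let Assumptions 1–3 hold, and run DSN$_{con}$ with independent Sparse Directions.*

*(i) Almost surely, every accumulation point is Clarke–Jahn stationary for $Z$ on $\mathcal X$. The expected number of iterations with $\chi(x_k)>\tau$ is at most $Cn^{m+1}\log n\;\tau^{-m-2}$.*

*(ii) If $Z$ is strongly convex, then $\mathbb E\,Z(x_k)-Z_*\le\tau$ for all $k\ge Cn^{m+1}\log n\;\tau^{-m/2}$. The first $k$ iterations use $O(k)$ oracle calls.*

For $n>m+1$, the normalized directions lie in a nowhere dense subset of the sphere. Under our smoothness assumptions, density is therefore not needed for convergence.

# Chapter 5. Lower bounds

## 5.1 A family of quadratic problems

Let $n\ge2m+2$, $\mathcal X=[0,1]^n$ and $x_0=0$. Given $\tau>0$, put $\eta=\sqrt{8(4m+1)\tau}$. We assume $\tau\le c_mn^{-2}$, with $c_m$ chosen so that $\eta\le1/(2n)$. An *instance* consists of:

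- a power of four $r\le(n-m)/2$, where $r=1$ is allowed;
- a partition of the indices into an ordered tuple $J=(j_1,\dots,j_m)$, a set $R$ of size $r$, and the remainder $P$;
- numbers $M_{ij}\in[1/\sqrt r,2/\sqrt r]$ for $i\le m$ and $j\in R$;
- a set $R_0\subseteq R$ with $|R_0|\le r/2$.

Define $h_i(x)=2\big(\sum_{j\in R}M_{ij}x_j-x_{j_i}\big)$ and

$$Z(x)=\frac12\|x\|^2+\frac1{\sqrt n}\sum_{j\in P\cup R_0}x_j-\frac\eta{\sqrt r}\sum_{j\in R}x_j+\frac12\sum_{i=1}^m|h_i(x)|.\tag{5.1}$$

Since $\frac12|h_i|=h_i^+-\frac12h_i$, this is the penalty function of a quadratic $F$ with $m$ linear constraints. It has the form (1.1) with $g(x,z)=\|z-x\|^2$, and we let the oracle be exact.

If $Z(x)\le0$, then $\|x\|\le2\eta<1$. Hence Assumptions 1–3 hold with $L=\mu=1$ and $G=C_m$, and $Z(0)-Z_*\le1$. The penalty is exact: if $h_i>0$ at the minimizer, increasing $x_{j_i}$ would decrease $Z$.

The starting point has gap

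$$Z(0)-Z_*\ge\tau.\tag{5.2}$$

To see this, put $t=\eta/(2(4m+1)\sqrt r)$. Set $x_j=t$ on $R\setminus R_0$ and $x_j=0$ on $P\cup R_0$, and choose $x_{j_i}\le2t\sqrt r$ so that $h_i(x)=0$. Then $Z(x)\le\frac12(4m+1)rt^2-\frac12\eta\sqrt r\,t=-\tau$.

Call $v\in\mathcal X$ *improving* if $Z(v)<Z(0)=0$. Writing $V=\sum_{j\in R}v_j$, we see from (5.1) that an improving point has $V>0$ and

$$\Big|v_{j_i}-\sum_{j\in R}M_{ij}v_j\Big|<\frac{\eta V}{\sqrt r}\quad(i\le m),\tag{5.3}$$

$$v_j<\frac{\eta\sqrt n\,V}{\sqrt r}\le\frac V{2r}\quad(j\in P).\tag{5.4}$$

In particular, it has at least $m+1$ positive entries. Directions with fewer nonzero entries never leave $x_0$, so the support size in Chapter 4 cannot be reduced.

## 5.2 Arbitrary directions

Let $\mathbb P_r$ be the law of an instance with $R_0=\emptyset$, a uniformly random partition, and independent uniform $M_{ij}$. The next estimate expresses that one trial point cannot serve many values of $r$ at once.

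**Lemma 5.2.1.** *For every $v\in\mathcal X$,*

$$\sum_r\frac1r\,\mathbb P_r(v\text{ is improving})\le C_m\frac{\tau^{m/2}}{n^{m+1}}.$$

*Proof.* By symmetry, assume $v_1\ge\dots\ge v_n$. Let $t+1$ be the first index in $P$, and put $H=\sum_{j\le t,\ j\notin J}v_j$.

Suppose $v$ is improving. By (5.3),

$$\frac V{2\sqrt r}<v_{j_i}<\frac{5V}{2\sqrt r}.$$

Comparing with (5.4) shows that $J\subseteq\{1,\dots,t\}$. Also by (5.4), the indices of $R$ beyond $t$ contribute less than $V/2$ to $V$. Thus $V/2\le H\le V$, and consequently

$$t\ge m+1,\qquad\max_{j\in R}v_j\ge\frac V{2t},\qquad\frac H{2v_{j_1}}<\sqrt r<\frac{5H}{v_{j_1}}.\tag{5.5}$$

For each $t$ there are at most $t^m$ choices of $J\subseteq\{1,\dots,t\}$. The pair $(t,J)$ determines $H$, so by (5.5) it is compatible with at most four values of $r$. For this pair to occur, $R$ must contain the other $t-m$ leading indices. Its probability is therefore at most

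$$(n-m)^{-m}\Big(\frac r{n-m}\Big)^{t-m}\le\frac{r\,2^{m+1-t}}{(n-m)^{m+1}}.$$

Now fix a partition satisfying (5.5). In each row of $M$, condition on all entries except the one multiplying $\max_Rv_j$. The row sum in (5.3) is then uniform on an interval of length at least $V/(2t\sqrt r)$. Since the rows are independent, (5.3) has probability at most $(4\eta t)^m$.

The sum in the statement is thus at most

$$\frac4{(n-m)^{m+1}}\sum_{t\ge m+1}t^m(4\eta t)^m2^{m+1-t}\le C_m\frac{\tau^{m/2}}{n^{m+1}}.\qquad□$$

**Proposition 5.2.1.** *Let $n\ge2m+2$ and $\tau\le c_mn^{-2}$. Choose the parameters of DSN$_{con}$ arbitrarily.*

*(i) For every deterministic sequence of directions there is an instance on which $Z(x_k)-Z_*\ge\tau$ for all $k\le c_mn^{m+1}\log n\;\tau^{-m/2}$.*

*(ii) For every random sequence there is an instance on which, with probability at least $1/2$, $Z(x_k)-Z_*\ge\tau$ for all $k\le c_mn^{m+1}\tau^{-m/2}$.*

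*Proof.* Until a test is passed, the trial points are $[\pm\theta^k\tilde\alpha_0d_k]$, whatever the instance. Only an improving point can pass. By (5.2), it suffices to make these points non-improving for all $k<N$, where $N$ is the integer part of the stated bound.

For (ii), take $r=1$. By Lemma 5.2.1, the expected number of improving points among these $2N$ is at most $1/2$ if $c_m$ is small. By Fubini's theorem, the same bound holds for some fixed instance.

For (i), there are at least $\frac12\log_4n$ admissible values of $r$. By Lemma 5.2.1, for one of them the expected number of improving points is at most

$$r\,\frac{C_mN\tau^{m/2}}{n^{m+1}\log n}\le\frac r2.$$

Fix an instance with at most $r/2$ improving trial points. For each such point $v$, put into $R_0$ an index $j\in R$ at which $v_j$ is largest. The added term in (5.1) satisfies

$$\frac{v_j}{\sqrt n}\ge\frac V{r\sqrt n}\ge\frac{\eta V}{\sqrt r},$$

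so $v$ is no longer improving. Enlarging $R_0$ only increases $Z$, so no trial point improves in the resulting instance. □

**Remark 5.2.1.** The proof applies to any list of trial points. It therefore bounds the oracle calls of every method that learns only whether a trial point improves on the incumbent, with simple or sufficient decrease. This includes the poll step of MADS, and it allows the method to know the box and $x_0$.

## 5.3 Sobol directions

Call a deterministic or random sequence *spread* if

$$\lim_{a\downarrow0}\ \limsup_{N\to\infty}\frac1N\sum_{k<N}\mathbb P\Big(\min_j|(d_k)_j|<a\|d_k\|_\infty\Big)=0.$$

Gaussian directions are spread. So are directions proportional to $2U_k-\mathbf 1$, whenever $U_k$ is uniformly distributed in the unit cube, because the upper limit is then at most $na$. This covers the Sobol and Halton sequences.

**Proposition 5.3.1.** *Fix $n\ge2m+2$ and a spread sequence. For every sufficiently small $\tau$, there is an instance, with some coordinates reflected, on which with probability at least $1/2$*

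$$Z(x_k)-Z_*\ge\tau\quad\text{for all }k\le c_m2^n\tau^{-m/2}.$$

*This remains true if every iteration begins with a coordinate search, as in Algorithm CS-DSN of [1].*

*Proof.* Choose $a\in(0,1]$ for which the upper limit in the definition is below $2^{-n}$. Let $N=\lfloor c_m2^n\tau^{-m/2}\rfloor$. For small $\tau$, we have $\eta\sqrt n\le a$, and the average over $k<N$ is at most $2^{-n}$.

Take $r=1$, $J=(1,\dots,m)$, $R=\{m+1\}$, $R_0=\emptyset$, and independent uniform $M_{ij}$. For each $j\in P$, independently with probability $1/2$, apply the reflection $x_j\mapsto1-x_j$ to the problem and its starting point. This is equivalent to changing the sign of the $j$-th entry of all directions.

For a given trial point, (5.3) has probability at most $(2\eta)^m$ and does not involve the reflections.

Suppose $\min_j|(d_k)_j|\ge a\|d_k\|_\infty$. If any coordinate $j\in P$ points into the box, then $v_j\ge av_{m+1}$, which violates (5.4). All coordinates in $P$ must therefore point outward, and this has probability $2^{m+1-n}$.

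The expected number of improving points among the first $2N$ is thus at most

$$2N(2\eta)^m\big(2^{m+1-n}+2^{-n}\big)\le\tfrac12$$

for small $c_m$. Fubini's theorem gives a fixed instance. Finally, a coordinate search from the starting vertex changes only one entry, so it never produces an improving point. □

# Chapter 6. Conclusions

For strongly convex problems with $m$ smooth penalized constraints, the best worst-case rate of DSN$_{con}$ is $k^{-2/m}$. The choice of directions determines the dependence on the dimension. In the presence of bounds, evenly spread directions cost at least $2^n$, whereas sparse directions with random scales cost $n^{m+1}\log n$. The upper bounds hold under the same lower-level accuracy schedule as in [1].

Two gaps remain. Our upper bound is attained by random directions, and we have not constructed a deterministic sequence that attains it. For random sequences, the upper and lower bounds differ by a factor $\log n$. We have also not optimized the dependence on $m$, and the analysis does not cover a nonsmooth reduced objective $F$.
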